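# Global Guarantees for Multiple Objectives Satisficing under Log-Concave Right-Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shortfall-aware multiple objective satisficing (S-MOS) criterion, like the scaled CVaR approximation of a joint chance constraint, attaches a multiplier to every objective. It is usually optimized by a heuristic that alternates between multipliers and decisions. We prove global guarantees for this heuristic when the distribution is known and log-concave and the uncertainty enters the right-hand sides, possibly with a common scale that depends on the decision. For Gaussian uncertainty, a change of variables makes the problem convex at criterion values of at least $1/2$. From an initial value of at least $3/4$, and with exact subproblem solutions, the heuristic brings the risk (one minus the criterion) within a factor $1+\delta$ of its global minimum $q^*$ in $\delta^{-1}\,\mathrm{polylog}(n/(\delta q^*))$ iterations. Here $n$ is the number of objectives, and the bound is otherwise independent of the covariance matrix and the feasible set. The bound extends to log-concave densities with a smooth logarithm, with a factor for the smoothness and an additional error of $4(q^*)^2$. We also show that such densities admit local maxima that are not global, at values arbitrarily close to any level in $(0,1)$.

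**Keywords:** satisficing, joint chance constraints, CVaR approximation, log-concavity, global convergence

## 1 Introduction

A decision maker with several uncertain targets cares about how often they are missed and by how much. Lam, Ng, Sim and Song (2010) capture both concerns in the S-MOS criterion. For a known distribution, and a vector $\tilde x$ of target excesses each of which can be negative, it is

$$\alpha(\tilde x)=\sup_{u\ge 0}\ \mathbb E\Big(\min_{i\in N}\{u_i\tilde x_i,1\}\Big).$$

The criterion bounds the success probability from below and penalizes large shortfalls. Its superlevel sets are the optimally scaled conditional value-at-risk (CVaR) approximations of a joint chance constraint, introduced by Chen et al. (2010).

The multipliers $u$ are also the source of difficulty, because they multiply the decisions. Chen et al. (2010), Lam et al. (2010) and Zymler et al. (2013) all respond by alternating between two convex problems. Their analyses show that the objective improves monotonically, but do not bound its distance from the global optimum. Yet Lam et al. report an experiment in which their Algorithm 2 reaches essentially the same value from 100 random starts within seven iterations. This raises two questions. When does alternation find a global optimum, and how many iterations does it need?

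To our knowledge, later work does not answer them. Hong et al. (2011) prove convergence of a different sequential scheme to stationary points. Blanchet et al. (2024) and Deo and Murthy (2025) study CVaR approximations of a fixed problem as the risk tends to zero. Chen and Jiang (2026) show that a variant with a multiplier for each scenario is NP-hard. General rates for alternating minimization, such as those of Beck (2015), require joint convexity and depend on Lipschitz constants and diameters.

We answer both questions in the classical setting of Prékopa (1971, 1974): log-concave right-hand sides, or more generally log-concave noise with one scale common to all objectives. We assume that no objective is met with certainty and that subproblems are solved exactly. Write $q=1-\alpha$ for the risk and $q^*$ for its global minimum.

1. For Gaussian noise, the problem is convex in the normalized margins and the *reciprocals* of the multipliers whenever $\alpha\ge1/2$ (Theorem 1).
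2. For log-concave noise, the limiting value $\alpha_\infty>0$ of the algorithm certifies that the optimum is at most $\alpha_\infty^{\alpha_\infty}$. For example, a limit of $0.95$ certifies an optimum below $0.9525$. For Gaussian noise, a limit of at least $1/2$ is globally optimal (Theorem 2).
3. Our main result bounds the number of iterations from a start with $\alpha\ge3/4$. For Gaussian noise, risk $(1+\delta)q^*$ is reached in $\delta^{-1}\,\mathrm{polylog}(n/(\delta q^*))$ iterations. For smooth log-concave noise, the bound also depends on the smoothness, and the risk may be larger by $4(q^*)^2$ (Theorem 3). Theorem 4 is the counterpart for CVaR constraints.
4. Exact global optimality can fail for smooth log-concave noise with four objectives, arbitrarily near any level of the criterion (Theorem 5).

The success probability itself is log-concave in the margins, by Prékopa's theorem. The last result shows that the S-MOS criterion does not even inherit quasi-concavity from it.

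Section 2 presents the model and the algorithm. Section 3 treats convexity and limiting values, and Section 4 proves the iteration bounds. Section 5 gives examples that delimit the results.

**Notations:** A tilde marks a random quantity, a prime denotes transposition, and $|\cdot|$ is the Euclidean norm. Vector inequalities are componentwise, $N=\{1,\dots,n\}$, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes a positive absolute constant that may change from line to line.

## 2 A framework for optimizing the S-MOS criterion

The following assumption holds in all of our theorems.

**Assumption 1** *The decision $y$ lies in a compact convex set $Y$, and the target excess is distributed as $\mu(y)-\sigma(y)\tilde z$, where:*

1. *Each $\mu_i$ is continuous and concave, and $\sigma$ is continuous, convex and positive.*
2. *The vector $\tilde z$ is log-concave, with zero means and unit variances. No two components are almost surely equal.*
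3. *At every $y\in Y$, each objective misses its target with positive probability.*

The covariance may be singular. Objectives with identical noise can be merged beforehand by taking the minimum of their $\mu_i$. Right-hand side uncertainty is the case $\sigma\equiv1$. The model also covers random coefficients of the form $\mu_i(y)-a_i'\tilde\Xi h(y)$, where $\tilde\Xi$ has independent standard normal entries and $h$ is affine and nonvanishing. In that case $\sigma=|h|$.

Define the margin $b(y)=\mu(y)/\sigma(y)$. The set $B=b(Y)$ is a compact subset of the open set

$$\mathcal D=\{b:\mathbb P(\tilde z_i>b_i)>0\ \ \forall i\in N\}.$$

For $b\in\mathcal D$ and $r>0$, put

$$J(b,r)=\mathbb E\Big(\max_{i\in N}\Big(1-\frac{b_i-\tilde z_i}{r_i}\Big)^+\Big),\qquad q(b)=\inf_{r>0}J(b,r).$$

Substituting $u_i=1/(\sigma(y)r_i)$ shows that the criterion at $y$ equals $1-q(b(y))$. We seek $q^*=\min_{b\in B}q(b)$. In these variables, Algorithm 2 of Lam et al. reads as follows.

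**Algorithm A**

Input: $b^0\in B$ with $q(b^0)<1$. For $k=0,1,\dots$:

1. Let $r^k$ minimize $J(b^k,r)$ over $r>0$.
2. Let $(b^{k+1},\lambda_k)$ minimize $J(b,\lambda r^k)$ over $b\in B$ and $\lambda>0$.

Step 1 is convex in $u$, and Step 2 is convex after the perspective transformation used by Lam et al. As they do, we assume that both steps are solved exactly. Write $q_k=q(b^k)$.

Suppose that $y,y^\circ$ have positive margins $b,b^\circ$. By Assumption 1, the margin of $(1-\gamma)y+\gamma y^\circ$ is at least $(1-t)b+tb^\circ$, where

$$t=\frac{\gamma\sigma(y^\circ)}{(1-\gamma)\sigma(y)+\gamma\sigma(y^\circ)}.$$

Margins with $q(b)<1$ are positive, as shown below, and $J$ is nonincreasing in $b$. Hence

$$q_{k+1}\le J\big((1-t)b^k+tb^\circ,\ \lambda r^k\big)\quad\text{for all positive } b^\circ\in B,\ t\in[0,1],\ \lambda>0. \tag{1}$$

In particular, $q_k$ is nonincreasing. Let $F(c)=\mathbb P(\tilde z\le c)$ and $\bar F=1-F$. The function $F$ is log-concave (Prékopa, 1971).

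**Proposition 1** *The function $J$ is continuously differentiable, $q$ is continuous on $\mathcal D$, and*

$$J(b,r)=\int_{-\infty}^1\bar F(b-sr)\,ds. \tag{2}$$

*If $q(b)<1$, then $b>0$ and the infimum defining $q(b)$ is attained. Every optimal $r$ satisfies $\nabla_rJ(b,r)=0$ and*

$$\mathbb E(\tilde z_i-b_i)^+\le r_i\le \frac{b_i}{1-q(b)}, \tag{3}$$

$$\bar F(b-r)=q(b),\qquad \bar F(b-sr)\le q(b)e^{s}\quad\forall s\le0. \tag{4}$$

**Proof :** Let $\tilde\ell_i=(b_i-\tilde z_i)/r_i$ and $\tilde S=\min_i\tilde\ell_i$. Then $J=\mathbb E(1-\tilde S)^+$ and $\mathbb P(\tilde S<s)=\bar F(b-sr)$, which gives (2).

An affine function of a log-concave vector is constant or has a density. Thus $1,\tilde\ell_1,\dots,\tilde\ell_n$ are almost surely distinct. With $E_i=\{\tilde S=\tilde\ell_i<1\}$, dominated convergence gives the continuous derivatives

$$\frac{\partial J}{\partial b_i}=-\frac{\mathbb P(E_i)}{r_i},\qquad \frac{\partial J}{\partial r_i}=\frac{\mathbb E(\tilde S\,1_{E_i})}{r_i}. \tag{5}$$

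We have $J\ge\mathbb E(\tilde z_i-b_i)^+/r_i$ and, by Jensen's inequality, $J\ge1-b_i/r_i$. The first bound confines the relevant multipliers $1/r_i\ge0$ to a compact box, locally uniformly in $b$. So $q$ is continuous. When $q(b)<1$, the two bounds give $b>0$, attainment and (3).

At an optimal $r$, (5) yields $\mathbb E(\tilde S1_{E_i})=0$ for all $i$. Therefore $q(b)=\mathbb P(\tilde S<1)=\bar F(b-r)$.

Finally, condition on an event $E_i$ of positive probability. This restricts $\tilde z$ to a convex set, so $1-\tilde S$ is conditionally log-concave and nonnegative, with mean one. Suppose its survival function equals $e^{-h}$ at $x>0$. By log-concavity it is at least $e^{-hv/x}$ at each $v\in[0,x]$. Integrating gives $x\le h/(1-e^{-h})\le1+h$. Thus the survival function at $x$ is at most $e^{1-x}$. Take $x=1-s$ and sum over $i$. ■

## 3 Convexity in the reciprocal multipliers

The argument $b-sr$ in (2) is linear in $(b,r)$. This lets us pass concavity properties from $F$ to the criterion.

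**Theorem 1** *Suppose $\tilde z$ is Gaussian. Then $J$ is jointly convex on the convex set*

$$\mathcal C=\{(b,r):r>0,\ F(b-r)\ge1/2\}.$$

*The set $\{b:q(b)\le1/2\}$ is convex, and $q$ is convex on it. If $b,b^\circ$ lie in this set and $r$ is optimal for $b$, then*

$$\nabla_bJ(b,r)'(b^\circ-b)\le q(b^\circ)-q(b). \tag{6}$$

**Proof :** Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski convex combinations. Hence $\Phi^{-1}\circ F$ is concave. Since $1-\Phi$ is convex and decreasing on $[0,\infty)$, the function $\bar F$ is convex on the convex set $\{F\ge1/2\}$.

If $(b,r)\in\mathcal C$, then $b-sr$ lies in this set for every $s\le1$. Convexity of $J$ follows from (2). By (4), a margin with $q(b)\le1/2$ and any optimal $r$ form a point of $\mathcal C$. Taking convex combinations of such points proves the claims about $q$. The gradient inequality for $J$, together with $\nabla_rJ(b,r)=0$, gives (6). ■

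For other log-concave laws, (6) holds up to a second-order error.

**Proposition 2** *Let $q=q(b)<1$ and $q^\circ=q(b^\circ)<1$, and let $r$ be optimal for $b$. Then*

$$\nabla_bJ(b,r)'(b^\circ-b)\le\ln\frac1{1-q^\circ}-(1-q)\ln\frac1{1-q}. \tag{7}$$

*If $q^\circ\le q$, the right-hand side is at most $q^\circ-q+q^2/(1-q)$.*

**Proof :** Let $r^\circ$ be optimal for $b^\circ$. Put $F_s=F(b-sr)$ and $F_s^\circ=F(b^\circ-sr^\circ)$. Along the segment $(b_t,r_t)$ from $(b,r)$ to $(b^\circ,r^\circ)$, log-concavity gives

$$F(b_t-sr_t)\ge F_s^{1-t}(F_s^\circ)^t\ge F_s+tF_s\ln(F_s^\circ/F_s).$$

Insert this in (2), differentiate at $t=0$, and use $\nabla_rJ(b,r)=0$ and $F_s\le1$. We obtain

$$\nabla_bJ(b,r)'(b^\circ-b)\le\int_{-\infty}^1\ln\frac1{F_s^\circ}\,ds-\int_{-\infty}^1F_s\ln\frac1{F_s}\,ds.$$

By (4), $F_s\in[1-q,1]$ and $F_s^\circ\in[1-q^\circ,1]$. Comparing the convex function $\ln(1/v)$ and the concave function $v\ln(1/v)$ with their chords gives

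$$\ln\frac1{F^\circ_s}\le\frac{1-F^\circ_s}{q^\circ}\ln\frac1{1-q^\circ},\qquad F_s\ln\frac1{F_s}\ge\frac{1-F_s}{q}(1-q)\ln\frac1{1-q}.$$

Integration and (2) prove (7). Its right-hand side equals $\ln\frac{1-q}{1-q^\circ}+q\ln\frac1{1-q}$, which gives the last claim. ■

**Theorem 2** *Let $q_\infty=\lim_kq_k$ in Algorithm A, and let $\alpha_\infty=1-q_\infty$. Then*

$$1-q^*\le\alpha_\infty^{\alpha_\infty},\qquad\text{and hence}\qquad q_\infty-q^*\le q_\infty^2.$$

*Suppose in addition that $q_0\le1/2$ or $1-q_0>2q^*$. Then $q_\infty\le q^*+4(q^*)^2$, and $q_\infty=q^*$ if $\tilde z$ is Gaussian.*

**Proof :** By (3) and compactness of $B$, a subsequence of $(b^k,r^k)$ converges to some $(b,r)$ with $r>0$. By continuity, $J(b,r)=q(b)=q_\infty$. Let $b^*$ be a global minimizer. Passing to the limit in (1) with $\lambda=1$ gives $J(b,r)\le J((1-t)b+tb^*,r)$ for all $t\in[0,1]$. Hence

$$\nabla_bJ(b,r)'(b^*-b)\ge0. \tag{8}$$

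With (7), this gives $1-q^*\le\alpha_\infty^{\alpha_\infty}$. Bernoulli's inequality bounds the right-hand side by $1-\alpha_\infty q_\infty$, so $q_\infty(1-q_\infty)\le q^*$.

If $q_\infty>1/2$, then $q_0>1/2$ and $1-q_0\le1-q_\infty\le2q^*$. The additional hypothesis therefore forces $q_\infty\le1/2$, and thus $q_\infty\le2q^*$. The general bound follows. In the Gaussian case, combine (6) and (8). ■

## 4 Iteration complexity

Convexity alone gives no rate. The multipliers may differ by many orders of magnitude, and the second derivatives of $F$ blow up when two objectives become almost perfectly correlated. We show that neither effect matters in one particular direction, which Step 2 is free to take.

**Definition 1** *The noise is $\kappa$-smooth, with $\kappa\ge1$, if $\tilde z_i=a_i'\tilde\xi$ for distinct unit vectors $a_i\in\Re^m$, where $\tilde\xi$ has mean zero, identity covariance and a density $e^{-V}$ on $\Re^m$ with $0\preceq\nabla^2V\preceq\kappa I$.*

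Gaussian noise with any covariance has $\kappa=1$. Independent logistic factors have $\kappa=\pi^2/6$. If $\tilde w$ is any standardized log-concave vector and $\tilde g$ is an independent standard Gaussian vector, then $\sqrt{1-\rho^2}\,\tilde w+\rho\tilde g$ has $\kappa=\rho^{-2}$.

We assume $\kappa$-smoothness throughout this section, so $\mathcal D=\Re^n$. We use two standard facts about log-concave laws with mean zero and identity covariance. This class is closed under orthogonal projection.

- **(L1)** In dimension one, the density is at most $1$ everywhere and at least $1/8$ at the origin, and each half-line from the origin has probability at least $1/e$ (Lovász and Vempala, 2007, Section 5).
- **(L2)** In dimensions one and two, the density at $v$ is at most $C_0e^{-|v|/C_0}$ for an absolute constant $C_0$ (see Kim and Samworth, 2016).

### 4.1 A second-order bound on the failure probability

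For a closed convex subset $\Sigma$ of a hyperplane, let $w(\Sigma)=\int_\Sigma e^{-V}$, with respect to surface measure.

**Proposition 3** *Suppose $w(\Sigma)=e^{-H}>0$. Then $H\ge0$, and the centroid $p_\Sigma\in\Sigma$ under the weight $e^{-V}$ satisfies $|p_\Sigma|\le C(1+H)$. Moreover,*

$$w(\Sigma+x)\ge w(\Sigma)\exp\big(-|x|\sqrt{2\kappa H}-\kappa|x|^2/2\big)\qquad\forall x\in\Re^m. \tag{9}$$

**Proof :** The weight of a hyperplane is a value of a one-dimensional marginal density, so it is at most one.

Let $v$ be a unit vector with $v'p_\Sigma=|p_\Sigma|$, and let $L$ be the hyperplane containing $\Sigma$. By Jensen's inequality,

$$w(\Sigma)\,e^{|p_\Sigma|/(2C_0)}\le\int_Le^{v'p/(2C_0)}e^{-V(p)}\,dp\le C.$$

The last step applies (L2) to the marginal on the span of $v$ and the normal of $L$. This bounds the centroid.

Let $g$ be the weighted mean of $\nabla V$ on $\Sigma$. Since $V(p+x)\le V(p)+\nabla V(p)'x+\kappa|x|^2/2$, Jensen's inequality gives

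$$1\ge w(\Sigma+x)\ge w(\Sigma)\exp(-g'x-\kappa|x|^2/2).$$

Taking $x=-g/\kappa$ shows that $|g|^2\le2\kappa H$, and (9) follows. ■

For $c>0$, define a polyhedron, its faces and their weights by

$$K(c)=\{p:a_i'p\le c_i\ \forall i\},\qquad \Sigma_i(c)=\{p\in K(c):a_i'p=c_i\},\qquad f_i(c)=w(\Sigma_i(c)).$$

The bounding hyperplanes are distinct. Hence $F$ is continuously differentiable at $c$, with $\partial F/\partial c_i=f_i(c)$.

The next proposition is the main estimate. Its first step adapts Nazarov's (2003) argument for the Gaussian surface area of a polytope. Its last step uses the prisms familiar from Minkowski's formula for the first variation of volume.

**Proposition 4** *Let $\bar F(c)\le1/4$ and $M\ge\max\{1,\ln n\}$. Let $\hat K$ be a compact convex subset of $\{|p|\le M\}$ with the origin in its interior, and put $\hat b_i=\max_{p\in\hat K}a_i'p$. Suppose $0<t\le1/2$ and $\theta:=t\sqrt\kappa M^{3/2}\le1$. Then $c_i\ge1/10$ for all $i$, and the remainder*

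$$R(c)=\bar F\big((1-t)c+t\hat b\big)-\bar F(c)+t\nabla F(c)'(\hat b-c)$$

*satisfies both*

$$R(c)\le CtM\sum_{i}e^{-c_i/C} \tag{10}$$

*and*

$$R(c)\le Ct^2\kappa M^4\bar F(c)+CtnM^2e^{-M}. \tag{11}$$

**Proof :** Since $\mathbb P(\tilde z_i>c_i)\le1/4$, (L1) gives $c_i\ge1/e-1/4>1/10$. Thus $0<\hat b_i\le M\le10Mc_i$. Write $c^-=(1-t)c$, $f_i=f_i(c)$ and $f_i^-=f_i(c^-)$. We have

$$F(c)-F(c^-)=\int_{1-t}^1\sum_ic_if_i(\lambda c)\,d\lambda. \tag{12}$$

By monotonicity, $R(c)$ is at most (12) plus $tM\sum_if_i$. By (L2), $f_i(\lambda c)\le C_0e^{-c_i/(2C_0)}$ for $\lambda\ge1/2$. This proves (10).

For (11), put

$$P=\sum_ic_if_i,\qquad \omega=nMe^{-M},\qquad D=\theta P+\omega.$$

Call a face *heavy* if its weight is at least $e^{-M}$, and *light* otherwise. Let $\lambda\in[1-t,1]$. The centroid of $\Sigma_i(\lambda c)$ has norm at least $c_i/2$. Proposition 3 therefore gives $c_i\le CM$ if this face is heavy, and $c_if_i(\lambda c)\le CMe^{-M}$ if it is light.

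**Step 1: total weight of the faces.** Let $\tau=(\kappa M)^{-1/2}$. The prisms $\Sigma_i(c)+(0,\tau]a_i$ lie outside $K(c)$. They are disjoint, because the nearest point of $K(c)$ is unique. By (9), the prism over a heavy face has probability at least $e^{-2}\tau f_i$. Hence the heavy faces have total weight at most $C\sqrt{\kappa M}\,\bar F(c)$, and

$$tP\le C\theta\bar F(c)+Ct\omega. \tag{13}$$

Since $t\omega\le tM\le\theta$, we also have $tP\le C\theta$ and $tD\le C\theta$.

**Step 2: contraction adds little weight.** Let $\Sigma=\Sigma_i(\lambda c)$ be heavy. By convexity,

$$\Sigma_i(c)=\lambda^{-1}\Sigma\supseteq\Sigma+(\lambda^{-1}-1)p_\Sigma.$$

The translation has length at most $CtM$. So (9) gives $f_i\ge e^{-C\theta}f_i(\lambda c)$. Adding the light faces, we obtain

$$\sum_ic_i\big(f_i(\lambda c)-f_i\big)^+\le CD. \tag{14}$$

In particular, by (12),

$$F(c)-F(c^-)-tP\le CtD. \tag{15}$$

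**Step 3: contraction removes little weight.** The function $\lambda\mapsto\ln F(\lambda c)$ is concave. Comparing its derivatives at $1-t$ and $1$ gives $\sum_ic_if_i^-\ge P\,F(c^-)/F(c)$. By (15) and Step 1,

$$\sum_ic_i(f_i-f_i^-)\le\tfrac43P\big(F(c)-F(c^-)\big)\le C\theta P.$$

Together with (14), this implies $\sum_ic_i(f_i-f_i^-)^+\le CD$. Therefore

$$t\sum_i\hat b_i(f_i-f_i^-)\le CtMD. \tag{16}$$

**Step 4: adding $t\hat K$.** Choose $x_i\in\hat K$ with $a_i'x_i=\hat b_i$, and consider the prisms $\Pi_i=\Sigma_i(c^-)+(0,t]x_i$. A point $p\in\Sigma_i(c^-)+\nu x_i$ satisfies

$$\frac{a_j'p-c_j^-}{\hat b_j}\le\nu\quad\text{for all }j,\ \text{with equality for } j=i.$$

Thus $\Pi_i\subseteq K(c^-+t\hat b)\setminus K(c^-)$. On $\Pi_i\cap\Pi_j$ the $i$th and $j$th ratios agree, so distinct prisms meet within a hyperplane.

By (9), the prism over a heavy face has probability

$$\hat b_i\int_0^tw\big(\Sigma_i(c^-)+\nu x_i\big)\,d\nu\ \ge\ t\hat b_if_i^-(1-2\theta).$$

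The light faces contribute at most $t\omega$ to $t\sum_i\hat b_if_i^-$. Also, $\sum_i\hat b_if_i^-\le10M(P+CD)$ by (14). Hence

$$t\sum_i\hat b_if_i^--\big(F(c^-+t\hat b)-F(c^-)\big)\le CtMD. \tag{17}$$

The left-hand sides of (15), (16) and (17) add up to $R(c)$. By (13),

$$R(c)\le CtMD\le CM\theta^2\bar F(c)+CtM\omega,$$

which is (11). ■

### 4.2 Progress of one iteration

An optimal margin need not have the form $\hat b$ required in Proposition 4. We show that it can be replaced by one that does, with only a logarithmic radius $M$.

**Proposition 5** *Let $q(b)\le1/4$ and $q(b^\circ)\le1/4$, and let $r$ be optimal for $b$. For $0<\eta\le1/4$, put $A=C_1\kappa\ln^4(n\kappa/\eta)$, where $C_1$ is a sufficiently large absolute constant. There is a margin $\hat b$ with $q(\hat b)\le q(b^\circ)+\eta$ such that, for $0<t\le1/A$,*

$$J\big((1-t)b+tb^\circ,(1-t)r\big)\le q(b)+t\nabla_bJ(b,r)'(\hat b-b)+t\eta+At^2q(b). \tag{18}$$

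**Proof :** Let $M$ be a sufficiently large absolute multiple of $\ln(n\kappa/\eta)$. Take $\hat K=K(b^\circ)\cap\{|p|\le M\}$, and define $\hat b$ as in Proposition 4. The origin is interior to $\hat K$ because $b^\circ>0$. Clearly $\hat b\le b^\circ$.

By strong duality for the problem defining $\hat b_i$, there are numbers $\nu_{i0},\dots,\nu_{in}\ge0$ and a unit vector $v_i$ with

$$a_i=\sum_{j\in N}\nu_{ij}a_j+\nu_{i0}v_i,\qquad \hat b_i=\sum_{j\in N}\nu_{ij}b_j^\circ+\nu_{i0}M.$$

Let $r^\circ$ be optimal for $b^\circ$, and put $\hat r_i=\sum_{j\in N}\nu_{ij}r_j^\circ+\nu_{i0}>0$. Then $(\hat b_i-\tilde z_i)/\hat r_i$ is a convex combination of the variables $(b_j^\circ-\tilde z_j)/r_j^\circ$ and $M-v_i'\tilde\xi$. By (L2),

$$q(\hat b)\le q(b^\circ)+\sum_i\mathbb E(1-M+v_i'\tilde\xi)^+\le q(b^\circ)+Cne^{-M/C}\le q(b^\circ)+\eta.$$

Now write $c(s)=b-sr$. By (4), $\bar F(c(s))\le1/4$ for all $s\le1$. Proposition 4 thus applies at every level when $C_1$ is large enough. By (2) and $\hat b\le b^\circ$, the left-hand side of (18) is at most

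$$q(b)-t\int_{-\infty}^1\nabla F(c(s))'(\hat b-b+sr)\,ds+\int_{-\infty}^1R(c(s))\,ds. \tag{19}$$

On the event $E_i$, the variable $\tilde S$ has density $r_if_i(c(s))$. So (5) gives

$$\int_{-\infty}^1\nabla F(c(s))\,ds=-\nabla_bJ(b,r),\qquad\int_{-\infty}^1s\,\nabla F(c(s))\,ds=\nabla_rJ(b,r)=0.$$

The middle term of (19) therefore equals $t\nabla_bJ(b,r)'(\hat b-b)$.

It remains to integrate the remainder. By (11) and (2),

$$\int_{-\kappa M^2}^1R(c(s))\,ds\le Ct^2\kappa M^4q(b)+Ctn\kappa M^4e^{-M}.$$

For the lower levels, apply (9) to the hyperplane $\{a_i'p=0\}$, whose weight is at least $1/8$. It gives $\mathbb P(\tilde z_i>x)\ge e^{-C\kappa x^2}$ for $x\ge1/10$. Comparison with (4) yields $c_i(s)\ge\sqrt{|s|/(C\kappa)}$ for $s\le0$. By (10),

$$\int_{-\infty}^{-\kappa M^2}R(c(s))\,ds\le CtMn\int_{\kappa M^2}^\infty e^{-\sqrt{s/\kappa}/C}ds\le Ctn\kappa M^2e^{-M/C}.$$

By the choice of $M$, the two terms containing exponentials total at most $t\eta$. The remaining term is at most $At^2q(b)$. ■

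The factor $1-t$ on the multipliers in (18) is what turns the update into a contraction of each polyhedron $K(c(s))$. It is available because Step 2 optimizes over $\lambda$, the feature that distinguishes Algorithm 2 of Lam et al. from their Algorithm 1.

**Theorem 3** *Suppose the noise is $\kappa$-smooth and $q_0\le1/4$. Let $0<\delta\le1$ and $\Lambda=\ln\big(12n\kappa/(\delta q^*)\big)$. Then Algorithm A satisfies*

$$q_k\le(1+\delta)q^*+4(q^*)^2\qquad\text{for all } k\ge C\kappa\Lambda^4\Big(\Lambda+\frac1\delta\Big).$$

*If the noise is Gaussian, then $\kappa=1$ and $q_k\le(1+\delta)q^*$ for the same $k$.*

**Proof :** Note that $q^*>0$ by (4). Let $\bar q=q^*$ in the Gaussian case, and $\bar q=q^*+4(q^*)^2$ otherwise. Put $\Delta_k=q_k-\bar q$, and consider an iteration with $\Delta_k>\delta q^*$.

Apply Proposition 5 with $b=b^k$, a global minimizer $b^\circ$, and $\eta=\delta q^*/12$. Then $A=C_1\kappa\Lambda^4$ and $q(\hat b)\le q^*+\eta\le q_k$. We claim that

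$$\nabla_bJ(b^k,r^k)'(\hat b-b^k)\le\eta-\Delta_k/3. \tag{20}$$

In the Gaussian case, this follows from (6). Otherwise, Proposition 2 bounds the left-hand side by $q^*+\eta-h(q_k)$, where $h(x)=x-\frac43x^2$. Here $\bar q<q_k\le1/4$, so $q^*\le1/6$ and $\bar q\le\frac53q^*$. It follows that $h(\bar q)\ge q^*$. The derivative of $h$ is at least $1/3$ on $[0,1/4]$, which proves (20).

Since $2\eta\le\Delta_k/6$, inequalities (1), (18) and (20) give

$$\Delta_{k+1}\le\Delta_k-t\Delta_k/6+At^2q_k\qquad\text{for } 0<t\le1/A.$$

The choice $t=\Delta_k/(12Aq_k)$ yields

$$\Delta_{k+1}\le\Delta_k-\frac{\Delta_k^2}{144Aq_k}.$$

The function $\Psi(\Delta)=\ln\Delta-\bar q/\Delta$ is concave, with derivative $q_k/\Delta_k^2$ at $\Delta_k$. So it falls by at least $1/(144A)$ per iteration while the gap exceeds $\delta q^*$. Initially $\Psi\le0$. Since $\bar q\le2q^*$, we have $\Psi(\Delta)\ge-\Lambda-2/\delta$ whenever $\Delta>\delta q^*$. Hence $\Delta_k\le\delta q^*$ once $k>144A(\Lambda+2/\delta)$. ■

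### 4.3 Minimizing cost under a scaled CVaR constraint

Let $\tilde L=\max_i(\tilde z_i-b_i)/r_i$, and recall the formula of Rockafellar and Uryasev (2000),

$$\mathrm{CVaR}_{1-\epsilon}(\tilde L)=\min_\beta\{\beta+\mathbb E(\tilde L-\beta)^+/\epsilon\}.$$

Since $\mathbb P(\tilde L>0)>0$, the expression in braces can be nonpositive only if $\beta<0$. Setting $\lambda=-\beta$ gives

$$\mathrm{CVaR}_{1-\epsilon}(\tilde L)\le0\iff J(b,\lambda r)\le\epsilon\ \text{ for some }\lambda>0. \tag{21}$$

Thus $q(b)\le\epsilon$ is the CVaR constraint with the best possible scaling.

Let $\sigma\equiv1$, and let $g$ be a continuous convex cost on $Y$. We call **Algorithm B** the procedure that keeps Step 1 and, in Step 2, minimizes $g(y)$ over $Y$ subject to (21) with $b=b(y)$ and $r=r^k$. It resembles the schemes of Chen et al. (2010) and Zymler et al. (2013), but uses the multiplier update of Lam et al.

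**Theorem 4** *Suppose the noise is $\kappa$-smooth, $\sigma\equiv1$, $q(b(y^0))\le\epsilon\le1/4$ and $0<\delta<1$. Let $y^\circ\in Y$ have risk at most $(1-\delta)\epsilon$ in the Gaussian case, and at most $(1-\delta-2\epsilon)\epsilon$ otherwise. Every iterate of Algorithm B has risk at most $\epsilon$, and*

$$g(y^k)-g(y^\circ)\le(1-t)^k\big(g(y^0)-g(y^\circ)\big),\qquad t=\frac{\delta}{2C_1\kappa\ln^4\big(4n\kappa/(\delta\epsilon)\big)}.$$

**Proof :** The bound on the risk follows from (21). Apply Proposition 5 with $b=b^k$, $b^\circ=b(y^\circ)$ and $\eta=\delta\epsilon/4$, so that $t=\delta/(2A)$. Both $q_k$ and $q(\hat b)$ are at most $\epsilon$.

For $x\le1/4$ we have $x\le\ln\frac1{1-x}\le x+x^2$. Hence (7) bounds the directional derivative in (18) by $q(\hat b)-q_k+2\epsilon^2$. In the Gaussian case, (6) removes the last term. In both cases,

$$J\big((1-t)b^k+tb^\circ,(1-t)r^k\big)\le(1-t)q_k+t(1-\delta)\epsilon+2t\eta+At^2\epsilon\le\epsilon.$$

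So $(1-t)y^k+ty^\circ$ is feasible in Step 2. Therefore $g(y^{k+1})\le(1-t)g(y^k)+tg(y^\circ)$, and induction completes the proof. ■

## 5 Limits of global optimality

One might expect Theorem 1 to extend to all log-concave laws once the risk is small enough. The next result shows that it does not.

**Theorem 5** *For every $a\in(0,1)$ there are instances satisfying Assumption 1, with four objectives, $\sigma\equiv1$ and a line segment $B$, that have a local maximizer of the S-MOS criterion which is not global. Its value can be made arbitrarily close to $a$, and the noise can be taken $\kappa$-smooth for some finite $\kappa$.*

**Proof :** Let $\tilde e_1,\tilde e_2,\tilde e_3$ be standard exponential variables and $\tilde\zeta$ a standard normal variable, all independent. For small $\rho>0$, put $\rho_i=(i-1)\rho$ and

$$\tilde x_i=\tilde e_i-\gamma\quad(i\le3),\qquad\tilde x_4=\tilde\zeta+\sum_{i\le3}\rho_i\tilde e_i+1/\gamma.$$

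This vector is log-concave. Rescaling its components does not change the criterion, so we do not normalize the variances.

As $\gamma\downarrow0$, the multipliers $(1/\gamma,1/\gamma,1/\gamma,1)$ show that $\alpha\to1$, uniformly in $\rho$. At $\gamma=1$ we have $\mathbb E\tilde x_1=0$, so $\alpha=0$. By continuity we can choose $\gamma\le1$, bounded away from zero, with $\alpha=a$.

Let $r$ be the optimal reciprocal multipliers. By (3), they are bounded above and away from zero. The levels $s_i=-\gamma/r_i$, $i\le3$, therefore lie in a fixed compact interval $I\subset(-\infty,0)$. These bounds, and all implied constants below, depend on $a$ but not on $\rho$.

Define $\psi(v)=-\ln\mathbb P(\tilde\zeta+\sum_i\rho_i\tilde e_i\ge v)$. On compact sets, its derivatives $\dot\psi$ and $\ddot\psi$ are bounded, and $\dot\psi$ is bounded away from zero, uniformly for $\rho\le1$. By the memoryless property,

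$$F_s:=\mathbb P(\tilde x\ge sr)=\exp\Big(-\sum_{i\le3}r_i(s-s_i)^+-\psi\Big(sr_4-\frac1\gamma-\sum_{i\le3}\rho_ir_i(s-s_i)^+\Big)\Big). \tag{22}$$

Write $\dot\psi_s,\ddot\psi_s$ for the derivatives at the argument shown in (22). By (4), $F_s\ge a$ for $s\le1$.

**Locating the levels.** Put

$$W(v)=\int_v^1sF_s\,ds,\qquad U(v)=\int_v^1sF_s\dot\psi_s\,ds.$$

Since $r_i(s-s_i)=\gamma+sr_i$, the conditions $\nabla_rJ=0$ read

$$W(s_i)=\rho_iU(s_i)\quad(i\le3),\qquad U(-\infty)=0.$$

On $I$, both $\dot W(v)=|v|F_v$ and $U(v)=\int_{-\infty}^v|s|F_s\dot\psi_s\,ds$ are Lipschitz, bounded above and bounded away from zero. Since $W(s_1)=0$, we get $0<s_i-s_1=O(\rho)$ for $i=2,3$. A Taylor expansion at $s_1$ then gives

$$s_i=s_1+(i-1)h+O(\rho^2),\qquad h=\rho\,U(s_1)/\dot W(s_1)\asymp\rho. \tag{23}$$

**A direction of negative curvature.** Take $v=(1+\chi,-2,1)$, where $\chi$ is chosen below. For $i\le3$, replace the target $\gamma$ by $\gamma-\tau v_is_i$, and replace $r_i$ by $r_i+\tau v_i$. Leave the fourth objective unchanged. The targets move along a line, and the levels $s_i$ stay fixed.

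Let $j(\tau)$ be the resulting value of $J$, and put

$$T(s)=\sum_{i\le3}v_i(s-s_i)^+,\qquad Q(s)=\sum_{i\le3}\rho_iv_i(s-s_i)^+.$$

By (2) and (22), $j$ is smooth near zero, with

$$\frac{dj}{d\tau}(0)=\int_{s_1}^1F_s\,(T-\dot\psi_sQ)\,ds,\qquad\frac{d^2j}{d\tau^2}(0)=\int_{s_1}^1F_s\big(\ddot\psi_sQ^2-(T-\dot\psi_sQ)^2\big)\,ds.$$

By (23), uniformly on $[s_1,1]$,

$$Q(s)=2\rho\big((s-s_3)^+-(s-s_2)^+\big)=O(\rho^2),$$

$$T(s)=\big(h-|s-s_1-h|\big)^++\chi(s-s_1)+O(\rho^2).$$

The first derivative is $O(\rho^2)$ at $\chi=0$, and its coefficient of $\chi$ is at least $a/2$. So some $\chi=O(\rho^2)$ makes it vanish.

In the second derivative, the positive term contributes $O(\rho^4)$. The negative term is at least of order $\rho^3$ in magnitude, because $T-\dot\psi_sQ\ge h/4$ on an interval of length $h$. For small $\rho$, therefore, $j$ has a strict local maximum at zero.

**Choosing the segment.** Let $\alpha(\tau)$ be the criterion at the perturbed targets. Then $\alpha(\tau)\ge1-j(\tau)>\alpha(0)=a$ for small $\tau\ne0$. Fix a small $\tau_+>0$. By continuity, we can choose $\tau_-<0$ so close to zero that

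$$\alpha(0)<\max_{[\tau_-,0]}\alpha<\alpha(\tau_+). \tag{24}$$

A maximizer on $[\tau_-,0]$ is then a local maximizer on $[\tau_-,\tau_+]$ that is not global. Its value tends to $a$ as $\tau_-\uparrow0$.

Finally, add an independent Gaussian vector with a small positive definite covariance. This makes the noise $\kappa$-smooth for some $\kappa$. Since the optimal multipliers are bounded, $\alpha(\cdot)$ changes by a uniformly small amount, and (24) persists. ■

**Remark 1** Algorithm A can stall at such a point. A local maximizer of the criterion, with $\lambda=1$, is locally optimal in Step 2. That step is a convex problem, so the point also solves it globally.

**Remark 2** Some restriction like the common scale in Assumption 1 is needed, even for Gaussian noise. Given a graph on $N$, let $y\in[0,1]^n$ satisfy $y_i+y_j\ge1$ on every edge. Put $\tilde x_i=y_i(n+1-\tilde\zeta_i)$, with independent standard normal $\tilde\zeta_i$. The S-MOS criterion ignores objectives that are met with certainty and is componentwise scale invariant. So it depends only on the size of the support of $y$. It is positive, and it decreases strictly with that size, because each objective in the support is the strict minimum with positive probability. The supports of its maximizers are thus the minimum vertex covers, and maximizing it is NP-hard.

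## 6 Conclusion

We have given global guarantees for alternating optimization of the S-MOS criterion under log-concave noise with a common scale. For Gaussian noise, and from an initial value of at least $3/4$, the algorithm approaches the global optimum to any fixed relative accuracy in risk within polylogarithmically many iterations. For smooth log-concave noise, the same holds up to a smoothness factor and a second-order error, although local maxima that are not global do occur.

Our bounds count exact solutions of convex subproblems under a known distribution. They do not cover sampling error, distributional ambiguity, or objectives with separate decision-dependent scales such as those in the blending study of Lam et al. We also leave open whether the second-order error can be replaced by one of higher order.
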